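\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bt}{{\bm\theta}}

\title{Optimal Learning Curve of Node-perturbation Learning with Hidden Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Node-perturbation learning trains a network from a scalar error signal, without a formula for the objective function. Its learning curve with a noisy baseline is known when the objective is the squared error and the learner knows all the noise in the perturbed trial. We remove both assumptions. For a student with $M$ outputs and an unknown smooth objective that is strongly convex on average, we determine the minimax generalization error over all learning rules, up to absolute constants. If the output noise has variance $\sigma^2$ and is observed, the error after $t$ examples per input unit is of order $\sigma^2M^2/t$, and the rule of Cho et al.\ attains it. If the noise is hidden, the error is of order $\sigma^2M^{5/3}t^{-2/3}$ until $t=M^{5/2}$. After that it is $\sigma^2M^{5/2}/t$ times a logarithmic factor, which we also determine. An online node-perturbation rule with a noisy baseline attains this curve. For an arbitrary bounded objective, we show that the number of trials needed to estimate a gradient under hidden noise grows as $M^{3/2}$, whereas a number proportional to $M$ suffices under observed noise.
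\end{abstract}

\section{Introduction}
A network that learns from a reward is told how well it did, but not how its outputs should change. Node-perturbation (NP) learning\cite{williams} recovers this information by perturbing the outputs and correlating the perturbation with the change of the objective relative to a baseline. It needs no formula for the objective, which makes it a natural model of learning in the brain\cite{fiete}. The main concern about it is how its speed depends on the size of the network\cite{werfel,hiratani}.

Werfel et al.\cite{werfel} found that, in a linear network with $M$ outputs, NP learning is slower than gradient descent by a factor of order $M$. Cho et al.\cite{cho} pointed out that a noisy network cannot measure a noiseless baseline, and replaced it with a noisy one. Hara, Katahira, and Okada\cite{hara} solved the order parameter equations of that model. For a small learning rate, their residual error is proportional to $(M+2)[M(1-\gamma)^2+4]$, where $\gamma$ is the ratio of the variance of the baseline noise to that of the perturbation. Noise thus appears to be harmless, provided that the perturbation is matched to it.

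This conclusion rests on two assumptions. The objective is the squared error, and the learner knows all the noise in the perturbed trial. However, NP learning is meant for objectives of unknown form. Moreover, noise that cannot be removed from the baseline is also present in the perturbed trial. The learner can use this noise if it can read the noisy activities\cite{dalm}, but not if the noise arises downstream, as motor noise does\cite{therrien}. We ask what such noise costs the best possible learner.

Noise in the argument of an objective has been studied for evolution strategies under the name of actuator noise\cite{beyer}. The closest minimax results concern two other models. In the first, the objective is evaluated at two exactly known points\cite{duchi}. In the second, noise is added to the value of the objective. Higher smoothness then improves the rate\cite{polyak,bach,akhavan}, and sharp bounds are known for quadratic functions\cite{shamir}, for functions with a Lipschitz Hessian\cite{yu}, and for H\"older classes\cite{zhang}. These results do not determine our rate. With noise in the argument, the mean objective is a Gaussian average, so it is analytic and the lower bounds for finite smoothness do not apply. The upper bounds also lose powers of $M$ or $t$. For example, the rate of Ref.~\cite{yu}, evaluated with the parameters of our problem, is $M^2t^{-2/3}$.

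In this paper, we determine the optimal learning curve under hidden noise. After a short transient, it is larger than the optimal curve under observed noise by a factor of order
\begin{equation}
\Lambda(t)=
\begin{cases}
(t/M)^{1/3}, & t\le M^{5/2},\\[2pt]
\sqrt M\,L\,\min(L,M)^{1/2}, & t\ge M^{5/2},
\end{cases}
\qquad L=1+\log\frac{t}{M^{5/2}} .
\label{Lambda}
\end{equation}
The lower bound holds for every learning rule, regardless of its memory or computing power. Except for the logarithms, it already holds for objectives whose Hessian is everywhere close to that of the squared error.

The factor $\sqrt M$ has a geometric origin. Noise of variance $\sigma^2$ places the output in a shell of radius $\sigma\sqrt M$ and thickness $\sigma$, and performance depends on the objective in that shell. A perturbation $\bm\xi$ increases the radius by about $\|\bm\xi\|^2/(2\sigma\sqrt M)$. To stay in the shell, its variance per output must be at most of order $\sigma^2/\sqrt M$, far below that of the noise. The same constraint underlies the square-root law of covert communication\cite{bash}. Our rule cancels bias by combining perturbation amplitudes with signed weights, an idea of Polyak and Tsybakov\cite{polyak}. Chebyshev polynomials enter both of our bounds, as they do in the minimax estimation of functionals\cite{wu}.

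Section 2 defines the model and the learning rule, and derives inequalities for the learning dynamics and for the information in one trial. Section 3 obtains the optimal learning curve from them and then treats arbitrary bounded objectives. Section 4 concludes. The appendices contain one construction and the case of observed noise.

\section{Formulation}
We write $\av{\cdot}$ for an average and $\av{\cdot}_{\bm x}$ for an average at fixed input. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The symbols $\lesssim$, $\gtrsim$, $\asymp$, and $O(\cdot)$ hide positive absolute constants, and $c$ and $C$ denote such constants.

\subsection{Model}
The teacher and the student are linear networks with $N\ge1$ inputs and $M\ge2$ outputs, as in Refs.~\cite{werfel,hara}. Inputs $\bm x$ are independent standard Gaussian vectors. The teacher output is $\bm d=W^*\bm x$, where $\|W^*\|_F^2\le M$, and the student output is $\bm y=W\bm x$. After $m$ iterations, the time is $t=m/N$ and the generalization error is
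\[
\varepsilon_g=\tfrac12\av{\|\bm d-\bm y\|^2}=\tfrac12\av{\|W-W^*\|_F^2}.
\]

At each iteration, an objective function $E:\R^M\to\R$ is drawn from an unknown distribution that depends only on $\bm x$. The learner sees $\bm x$, chooses two commands $\bm a,\bm a'\in\R^M$, and receives the two numbers
\[
E(\bm a+\bm\zeta),\qquad E(\bm a'+\bm\zeta').
\]
The noises $\bm\zeta,\bm\zeta'$ are independent centered Gaussian vectors with covariance $\sigma^2I$, where $0<\sigma\le1$. They are hidden from the learner. The mean performance of a command is
\[
F_{\bm x}(\bm a)=\av{E(\bm a+\bm\zeta)}_{\bm x}.
\]
We make the following assumptions.
\begin{itemize}
\item[(A1)] $E$ is twice continuously differentiable and $\|\nabla^2E\|\le2$.
\item[(A2)] $\nabla^2F_{\bm x}\succeq\frac12I$, and $F_{\bm x}$ is minimized at the teacher output $\bm d$.
\item[(A3)] $\av{\|\bm x\|^2\|\nabla E(\bm d)\|^2}\le4\sigma^2MN$.
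\end{itemize}
The squared error satisfies all three. By (A1) and (A2), $\varepsilon_g$ is within a factor of two of $\av{F_{\bm x}(\bm y)-F_{\bm x}(\bm d)}$. Assumption (A3) limits the randomness of the objective. It follows from the other two when $E$ is determined by $\bm x$, because then $\av{\nabla E(\bm d+\bm\zeta)}_{\bm x}=0$ and so $\|\nabla E(\bm d)\|\le2\sigma\sqrt M$.

A \emph{learning rule} is any procedure, possibly randomized, that chooses the commands and the final $W$ from what it has seen. It may know $M$, $N$, $\sigma$, and the final time $t$. The optimal learning curve is
\[
\varepsilon_{opt}(t)=\inf_{\rm rules}\ \sup\ \varepsilon_g ,
\]
where the supremum is over the teachers and objectives described above.

Replacing $E(\bm y)$ by $\sigma^{-2}E(\sigma\bm y)$ and all weights by their quotient by $\sigma$ preserves (A1)--(A3) with unit noise variance. In all derivations we therefore take unit noise variance and $\|W^*\|_F^2\le M/\sigma^2$. Errors are multiplied by $\sigma^2$ at the end.

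We now define the rule that will turn out to be optimal. It has an integer parameter $k\ge1$ and a real parameter $0<h\le k$. For $j=1,\dots,2k$, put
\[
\vartheta_j=\frac{(2j-1)\pi}{2k},\qquad
\tau_j=\sqrt h\,\sin\vartheta_j,\qquad
\beta_j=\frac1{4k^2\sin^2(\vartheta_j/2)} .
\]
The interpolation formula of M.~Riesz\cite{riesz} states that $\sum_j\beta_j=1$ and that
\begin{equation}
T'(0)=k\sum_{j=1}^{2k}(-1)^{j+1}\beta_jT(\vartheta_j)
\label{riesz}
\end{equation}
for every trigonometric polynomial $T$ of degree at most $k$. Also, $\sum_j\beta_j\tau_j^2=hk^{-2}\sum_j\cos^2(\vartheta_j/2)=h/k$.

At each iteration, draw $j$ with probability $\beta_j(1+\tau_j^2)/(1+h/k)$. Draw $\bm u$ and $\bm u'$ independently and uniformly from the sphere of radius $\sqrt M$. The learning equation, with learning rate $\eta$, is
\begin{align}
W^{(m+1)}&=W^{(m)}-\frac\eta N\,\bm\delta\,\bm x^{\sf T},\label{rule}\\
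\bm\delta&=(-1)^{j+1}\frac k{\sqrt h}\,\frac{1+h/k}{1+\tau_j^2}
\Bigl[E(\bm y+\tau_j\bm u+\bm\zeta)-E(\bm y+\tau_j\bm u'+\bm\zeta')\Bigr]\bm u .\label{delta}
\end{align}
The baseline has the same distribution as the perturbed trial, which is the choice $\gamma=1$ of Refs.~\cite{cho,hara}. For $k=1$, this is ordinary NP learning with a noisy baseline and perturbation variance $h$. We write $\lambda=k^2/h\ge1$.

\subsection{Theory}
We first bound the second moment and the bias of the learning signal. Let $b$ denote an upper bound on $\|\av{\bm\delta}_{\bm x}-\nabla F_{\bm x}(\bm y)\|$ that is valid for all $\bm x$ and $\bm y$.

\begin{lemma}\label{moments}
For fixed $E$ and $\bm y$,
\begin{equation}
\av{\|\bm\delta\|^2}\lesssim\lambda M\bigl(M+\|\nabla E(\bm y)\|^2\bigr).
\label{second}
\end{equation}
For $k=1$, one can take $b=h\sqrt M$. For any $k$, one can take $b=Ce^{-k/4}$ if
\begin{equation}
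h=e^{-2}\max\bigl(\sqrt{k/M},\,k/M\bigr).
\label{h}
\end{equation}
\end{lemma}

\begin{proof}
The Poincar\'e constants of $\bm\zeta$ and $\bm u$ are $1$ and $M/(M-1)\le2$. By (A1), the variance of $E(\bm y+\tau\bm u+\bm\zeta)$ is therefore at most
\[
(1+2\tau^2)\av{\|\nabla E(\bm y+\tau\bm u+\bm\zeta)\|^2}
\lesssim(1+\tau^2)^2\bigl(M+\|\nabla E(\bm y)\|^2\bigr).
\]
Given $j$, the mean square of the bracket in Eq.~(\ref{delta}) is twice this variance. Since $\|\bm u\|^2=M$, Eq.~(\ref{second}) follows.

For the bias, fix $\bm x$ and write $f=\av E_{\bm x}$ and $F=F_{\bm x}$. The Gaussian average $F$ of $f$ extends to an entire function. Put $\bm p(\tau)=\av{F(\bm y+\tau\bm u)\bm u}$. The baseline is independent of $\bm u$, so
\begin{equation}
\av{\bm\delta}_{\bm x}=\frac k{\sqrt h}\sum_j(-1)^{j+1}\beta_j\,\bm p(\tau_j).
\label{mean}
\end{equation}
Let $\bm v$ be uniform in the ball of radius $\sqrt M$, and put $\bm G(\tau)=\av{\nabla F(\bm y+\tau\bm v)}$. We use the divergence theorem twice, as in Refs.~\cite{flaxman,yu}. The second time, we use that $\bm v$ is minus the gradient of $(M-\|\bm v\|^2)/2$, which vanishes on the sphere. This gives
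\begin{equation}
\bm p(\tau)=\tau\bm G(\tau),\qquad
\bm G'(\tau)=\tau\av{\frac{M-\|\bm v\|^2}2\,\nabla\Delta F(\bm y+\tau\bm v)} .
\label{G}
\end{equation}
The weight $(M-\|\bm v\|^2)/2$ has mean $M/(M+2)\le1$. With $D\bm z$ the standard Gaussian measure,
\begin{equation}
\nabla\Delta F(\bm y+\bm a)=\int\nabla^2f(\bm y+\bm z)\,(\bm z-\bm a)\,
e^{\bm a\cdot\bm z-\bm a\cdot\bm a/2}\,D\bm z .
\label{third}
\end{equation}
For real $\bm a$, this vector has norm at most $2\sqrt M$. Thus $\|\bm G(\tau)-\bm G(0)\|\le\tau^2\sqrt M$ for real $\tau$. When $k=1$, Eq.~(\ref{mean}) equals $\bm G(\sqrt h)$, which proves the first bound on $b$.

Equations (\ref{G}) and (\ref{third}) also hold for complex $\tau$ and $\bm a$. For any rotation-invariant distribution of $\bm v$ in the ball, define
\[
\bm K(\bm z)=\av{(\bm z-\tau\bm v)\,e^{\tau\bm v\cdot\bm z-\tau^2\|\bm v\|^2/2}} .
\]
If $\bm v'$ is an independent copy of $\bm v$, then $|\bm v\cdot\bm v'|\le M$ and $\langle e^{s\bm v\cdot\bm v'}\rangle\le e^{Ms^2/2}$ for real $s$. Gaussian integration gives
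\begin{equation}
\int\|\bm K\|^2D\bm z
=\av{\bigl(M+|\tau|^2\bm v\cdot\bm v'\bigr)e^{|\tau|^2\bm v\cdot\bm v'}}
\le M(1+|\tau|^2)\,e^{M\min(|\tau|^4,|\tau|^2)} .
\label{kernel}
\end{equation}
Assume Eq.~(\ref{h}) and $|\tau|\le e\sqrt h$. Then $M\min(|\tau|^4,|\tau|^2)\le k$ and $\sqrt M|\tau|^2\le k$. Apply Eq.~(\ref{kernel}) to the density proportional to $M-\|\bm v\|^2$. The Cauchy--Schwarz inequality yields $\|\bm G'(\tau)\|\le2|\tau|\sqrt{M(1+k)}\,e^{k/2}$, and hence
\[
\|\bm G(\tau)-\bm G(0)\|\le2k^{3/2}e^{k/2}.
\]
By Cauchy's estimate, the Taylor coefficient of $\bm p$ of order $i\ge2$ has norm at most $2k^{3/2}e^{k/2}(e\sqrt h)^{1-i}$. On $[-\sqrt h,\sqrt h]$, the terms of order greater than $k$ therefore sum to at most $4\sqrt h\,k^{3/2}e^{-k/2}$. By Eq.~(\ref{riesz}), the terms of order at most $k$ contribute exactly $\bm p'(0)=\nabla F(\bm y)$ to Eq.~(\ref{mean}). The bias is thus at most $4k^{5/2}e^{-k/2}\lesssim e^{-k/4}$.
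\end{proof}

These two bounds close an inequality for the generalization error. It takes the place of the order parameter equations.

\begin{lemma}\label{dynamics}
Let $t\ge CM\log(2/\sigma)$ with $C$ large. Start from $W=0$. Use $k=h=1$ for the first half of the iterations and any pair $(k,h)$ for the second half. With suitable learning rates,
\begin{equation}
\varepsilon_g\lesssim b^2+\lambda M^2/t ,
\label{curve}
\end{equation}
where $b$ and $\lambda$ refer to the second half.
\end{lemma}

\begin{proof}
By (A2), $(\bm y-\bm d)\cdot\av{\bm\delta}_{\bm x}\ge\frac14\|\bm y-\bm d\|^2-b^2$. By (A1), $\|\nabla E(\bm y)\|\le\|\nabla E(\bm d)\|+2\|\bm y-\bm d\|$. For fixed $W$ we also have $\av{\|\bm x\|^2\|\bm y-\bm d\|^2}=(N+2)\|W-W^*\|_F^2$. Subtract $W^*$ from Eq.~(\ref{rule}), square, and use Eq.~(\ref{second}) and (A3). For an absolute constant $C_1\ge1$, we obtain
\[
N\bigl(\varepsilon_g^{(m+1)}-\varepsilon_g^{(m)}\bigr)
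\le-\tfrac12\eta\,\varepsilon_g^{(m)}+\eta b^2+C_1\eta^2\lambda M\bigl(M+\varepsilon_g^{(m)}\bigr).
\]
For $\eta\le1/(4C_1\lambda M)$, this implies
\begin{equation}
\varepsilon_g^{(m+1)}-4b^2\le\Bigl(1-\frac\eta{4N}\Bigr)\bigl(\varepsilon_g^{(m)}-4b^2\bigr)
+\frac{C_1\eta^2\lambda M^2}N .
\label{rec}
\end{equation}
In the first half, $\lambda=1$ and $b^2=M$, and we take $\eta=1/(4C_1M)$. At its end, $\varepsilon_g\le5M+M\sigma^{-2}e^{-ct/M}\le6M$.

In the second half, take $\eta=8N/s$, where $s$ starts at $s_0=32C_1\lambda MN$ and increases by one at each iteration. The contraction factor in Eq.~(\ref{rec}) is $1-2/s$, and the last term is $2Ms_0/s^2$. Since $(s-1)/s^2\le1/(s+1)$, induction gives $\varepsilon_g-4b^2\le6Ms_0/s$. At the end $s\ge tN/2$, which proves Eq.~(\ref{curve}).
\end{proof}

Next, we limit what an arbitrary rule can learn. Let $n=\lfloor M/2\rfloor$, let $\bar{\bm y}$ denote the first $n$ components of $\bm y$, and let $\bm Z$ be a standard Gaussian vector in $\R^n$. We use teachers whose last $M-n$ rows vanish, so that $\bm d=(\bt,0)$ with $\bt\in\R^n$.

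Consider functions $g_\bt:\R^n\to\R$ that are smooth jointly in $\bt$ and the argument. We require that $g_\bt$ and its $\bt$-derivative be bounded, locally uniformly in $\bt$. We call the family \emph{admissible} if, in addition,
\begin{equation}
\|\nabla^2g_\bt\|\le\tfrac12,\qquad
\av{\nabla g_\bt(\bt+\bm Z)}=\bt,\qquad
g_{O\bt}(O\bar{\bm y})=g_\bt(\bar{\bm y})
\label{adm}
\end{equation}
for all $\bt$ and all orthogonal matrices $O$. An admissible family defines a deterministic objective (D) and a random objective (R):
\begin{align*}
\text{(D)}\quad E(\bm y)&=\tfrac12\|\bm y\|^2-g_\bt(\bar{\bm y}),\\
\text{(R)}\quad E(\bm y)&=
\begin{cases}
\|\bm y\|^2&\text{with probability }1/2,\\
\pm\sqrt M\,y_M-2g_\bt(\bar{\bm y})&\text{with probability $1/4$ for each sign.}
\end{cases}
\end{align*}
The mean of (R) is (D), and both satisfy (A1) and (A2). Equation (\ref{adm}) gives $\|\nabla g_\bt(\bt)\|\le\|\bt\|+\sqrt n/2$. For (R), it follows that $\av{\|\nabla E(\bm d)\|^2}_{\bm x}\le6\|\bt\|^2+M$. Thus (A3) holds whenever $\|W^*\|_F\le\sqrt M/3$.

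In case (R), we tell the learner which of the three alternatives was drawn, which can only help it. Let $J(\bt)$ be the supremum, over commands and alternatives, of the trace of the Fisher information about $\bt$ in one returned value. We abbreviate by $\partial_{\bm e}g$ the derivative of $g_\bt(\bar{\bm a}+\bm Z)$ with respect to $\bt$ in the unit direction $\bm e$.

\begin{lemma}\label{information}
Let $0<\omega\le\sqrt M/3$. Suppose that $\av{\|\bm x\|^2J(\bt)}\le N\bar J$ for all the above teachers with $\|W^*\|_F\le\omega$. Then, for every learning rule, one of these teachers has
\begin{equation}
\varepsilon_g\gtrsim\min\bigl(\omega^2,\ M^2/(t\bar J)\bigr).
\label{vt}
\end{equation}
For {\rm(R)}, and for {\rm(D)} with $M\ge12$,
\begin{equation}
J(\bt)\lesssim\frac1M\sup_{\bm a,\bm e}\av{(\partial_{\bm e}g)^2}.
\label{crude}
\end{equation}
For {\rm(R)}, at any $\bt$ with $\|g_\bt\|_\infty\le1/2$,
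\begin{equation}
J(\bt)\lesssim\frac1M\sup_{\bm a,\bm e}
\Bigl[\av{\partial_{\bm e}g}^2+\|g_\bt\|_\infty^2\av{(\partial_{\bm e}g)^2}\Bigr].
\label{fine}
\end{equation}
\end{lemma}

\begin{proof}
We use the van Trees inequality\cite{gill}. For a parameter in $\R^p$ whose prior density vanishes at the boundary, every estimator has Bayes mean squared error at least $p^2/(\av{\mathcal I}+\mathcal I_0)$. Here $\mathcal I$ and $\mathcal I_0$ are the traces of the Fisher information of the data and of the prior.

Give the $p=nN$ free teacher weights independent densities $s^{-1}\cos^2(\pi w/2s)$ on $[-s,s]$, with $s=\omega/\sqrt p$. Then $\|W^*\|_F\le\omega$ and $\mathcal I_0=\pi^2p^2/\omega^2$. The conditional laws of the inputs, commands, and alternatives do not involve $W^*$. The score of the whole record is therefore a sum of $2m$ martingale differences, one for each returned value. Each is a score for $\bt$ multiplied by $\bm x^{\sf T}$, so $\mathcal I\le2mN\bar J=2tN^2\bar J$. This proves Eq.~(\ref{vt}).

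Suppose that $\bm e$ is orthogonal to $\bt$ and $\bar{\bm a}$. By reflection, the returned value has the same law at $\bt+s\bm e$ and at $\bt-s\bm e$, so the information in direction $\bm e$ is zero. Hence \emph{at most two directions contribute to the trace}, and it suffices to bound the information in one direction.

Revealing $\bm Z$ can only increase that information. Given $\bm Z$, the value depends on $\bt$ only through a shift. In (R), the shifted variable is Gaussian with variance $M$. In (D), rotate the last $M-n$ coordinates so that the command has only one nonzero component among them, and reveal the noise in that component too. The shifted variable is then a gamma variable of shape $(M-n-1)/2$. Its Fisher information for location is $2/(M-n-5)\lesssim1/M$. This proves Eq.~(\ref{crude}).

For Eq.~(\ref{fine}), subtract a known constant and divide by $\sqrt M$. The value becomes $V=Z_0+U$, where $Z_0$ is an independent standard Gaussian variable and $U=-2g_\bt(\bar{\bm a}+\bm Z)/\sqrt M$. Put $U_0=\sup|U|\le1$. The score at $V=v$ is
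\[
\av{(\partial_{\bm e}U)(v-U)P_v},\qquad
P_v=\frac{e^{vU-U^2/2}}{\av{e^{vU-U^2/2}}}.
\]
Since $|\log P_v|\le U_0(2|v|+1)$, we have $|(v-U)P_v-v|\lesssim U_0e^{3|v|}$. The score is thus $v\av{\partial_{\bm e}U}+O\bigl(U_0e^{3|v|}\av{|\partial_{\bm e}U|}\bigr)$. Squaring and averaging over $V$ completes the proof.
\end{proof}

\section{Results}
In this section, we derive the optimal learning curve. We first optimize the rule, then show that no other rule does better, and finally turn to objectives that are not convex.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that, for all $N\ge1$, $M\ge2$, $0<\sigma\le1$, and $t\ge CM\log(2/\sigma)$,
\[
\varepsilon_{opt}(t)\asymp\frac{\sigma^2M^2}{t}\,\Lambda(t)
=\sigma^2\times
\begin{cases}
M^{5/3}\,t^{-2/3},&t\le M^{5/2},\\
M^{5/2}L^{3/2}/t,&1\le L\le M,\\
M^3L/t,&L\ge M,
\end{cases}
\]
where $L=1+\log(t/M^{5/2})$. The rule of Eq.~(\ref{rule}) attains this order.
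\end{theorem}

\begin{proof}[Proof of the upper bound]
We combine Lemmas \ref{moments} and \ref{dynamics}. For $t\le M^{5/2}$, take $k=1$ and $h=(M/t)^{1/3}$. Then $\lambda=\Lambda$ and $b^2=Mh^2=\Lambda M^2/t$. For $t\ge M^{5/2}$, take $k=\lceil2L\rceil$ and $h$ from Eq.~(\ref{h}). Then $\lambda=e^2\sqrt M\,k\min(k,M)^{1/2}\asymp\Lambda$ and $b^2\lesssim e^{-L}\le M^{5/2}/t$.
\end{proof}

The loss $\Lambda$ requires both hidden noise and an unknown objective. If the noise is observed, the optimal error is of order $\sigma^2M^2/t$ (Appendix~\ref{observed}). If the objective is the squared error, then $\bm p(\tau)=\tau(\bm y-\bm d)$. The choice $k=h=1$ then has no bias and again gives an error $\lesssim\sigma^2M^2/t$. The next theorem shows that a small uncertainty about the curvature already destroys this rate.

\begin{theorem}\label{near}
Fix $0<\alpha\le1/2$, and let $M\ge12$ and $t\ge M$. Allow only objectives that are determined by the input and satisfy $\|\nabla^2E-I\|\le\alpha$. Every learning rule still has worst-case error at least
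\[
c_\alpha\,\frac{\sigma^2M^2}t\,\min\bigl((t/M)^{1/3},\sqrt M\bigr),
\]
where $c_\alpha>0$ depends only on $\alpha$.
\end{theorem}

All our lower bounds use the following functions. Write $r=\|\bt\|$. Given $B>0$ and a bounded smooth radial function $\phi$ on $\R^n$, put
\begin{equation}
\psi_\bt(\bm z)=\frac BH\sin\Bigl(\frac{\bt\cdot\bm z}B\Bigr)\phi(\bm z),\qquad
H=\av{Z_1^2\,S\Bigl(\frac{rZ_1}B\Bigr)\phi(\bm Z)},\qquad
g_\bt(\bar{\bm y})=\psi_\bt(\bar{\bm y}-\bt).
\label{family}
\end{equation}
Here $S(s)=\sin s/s$, which satisfies $|S(s)-1|\le s^2/6$ and $|S'(s)|\le|s|/3$. Gaussian integration by parts and symmetry give $\av{\nabla\psi_\bt(\bm Z)}=\av{\bm Z\psi_\bt(\bm Z)}=\bt$. The last two conditions of Eq.~(\ref{adm}) therefore hold, even if $B$ and $\phi$ depend on $r$. We also fix a smooth function $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

\begin{proof}[Proof of Theorem \ref{near}]
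We make the objective independent of the teacher outside the noise shell. Put $q=\sqrt{1+r^2}$. For a large constant $K$, take
\[
B=K^2q^2,\qquad w=K^2q,\qquad\phi(\bm z)=\chi\bigl((\|\bm z\|-\sqrt n)/w\bigr).
\]
Call the resulting family $g^{(1)}$. We have $r/B\le K^{-2}$ and $\Pr(\|\bm Z\|\ge\sqrt n+w)\le e^{-w^2/2}$, so $|H-1|\le1/2$ for large $K$. Since $\|\bm z\|\ge w$ wherever $\phi$ is not constant, $\|\nabla\phi\|\lesssim1/w$ and $\|\nabla^2\phi\|\lesssim1/w^2$. Hence
\[
\|\nabla^2\psi_\bt\|\lesssim\frac{r^2}B+\frac rw+\frac B{w^2}\lesssim\frac1{K^2}.
\]
Fix $K$ so that $\|\nabla^2\psi_\bt\|\le\alpha$. The family is then admissible. In the rest of this proof, constants may depend on $K$.

We have $|\psi_\bt|\lesssim q^2$ and $\|\nabla\psi_\bt\|\lesssim q$. The $\bt$-derivative of $B$ is $O(q)$, and those of $\phi$ and $H$ are $O(1/q)$. With $\bm z=\bar{\bm a}-\bt+\bm Z$, the product rule gives
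\[
|\partial_{\bm e}g^{(1)}|\lesssim
\bigl(q+|\bm e\cdot\bm z|+|\bt\cdot\bm z|/q\bigr)\,\bm1\{\|\bm z\|^2\le n+T\},
\qquad T=4w\sqrt n+4w^2 .
\]
Put $u=\|\bar{\bm a}-\bt\|^2$. The mean square of the right side is $\lesssim q^2+u\Pr(\|\bm z\|^2\le n+T)$. If $u\le2T$, the second term is at most $2T$. Suppose that $u>2T$. The variable $\|\bm z\|^2$ has mean $n+u$ and variance $2n+4u$, so Chebyshev's inequality bounds the second term by $8n/u+16\lesssim\sqrt n$. Thus, for every command,
\begin{equation}
\av{(\partial_{\bm e}g^{(1)})^2}\lesssim q\sqrt M+q^2 .
\label{first}
\end{equation}

For $\|W^*\|_F\le\omega$, the Gaussian moments satisfy $\av{r^i}\lesssim\omega^i$ for each fixed $i$, and $\av{\|\bm x\|^4}\le3N^2$. By Eq.~(\ref{crude}), we may take $\bar J\lesssim(1+\omega)/\sqrt M$ for $\omega\le\sqrt M/3$. Choose
\[
\omega=\tfrac13\max\bigl(1,(M^{5/2}/t)^{1/3}\bigr),
\]
which is allowed because $t\ge M$. Equation (\ref{vt}) for the objective (D) gives $\varepsilon_g\gtrsim M^{5/3}t^{-2/3}$ if $t\le M^{5/2}$, and $\varepsilon_g\gtrsim M^{5/2}/t$ otherwise.
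\end{proof}

To obtain the logarithms, we replace the cutoff by an oscillating window. Its effect on the mean response cancels unless the perturbation is even smaller than the shell permits. The window is constructed in Appendix~\ref{construction}.

\begin{lemma}\label{window}
There is an absolute constant $C_0\ge1$ with the following property. For integers $n,\ell\ge1$, put $A=e^{C_0\ell}$ and $\kappa=\max(\sqrt n\,\ell^{-3/2},\ell^{-1})$. There is a smooth, rapidly decreasing radial function $\phi$ on $\R^n$ such that $\av{Z_1^2\phi(\bm Z)}=1$ and $|\phi|,\|\nabla\phi\|,\|\nabla^2\phi\|\le A$. Moreover, for every $\bm Y=\bm a+\bm Z$ with $\bm a\in\R^n$ and every unit vector $\bm e$,
\[
\av{(\bm e\cdot\bm Y)^2\phi(\bm Y)^2}\le A^2\sqrt n,\qquad
\|\av{\bm Y\phi(\bm Y)}\|^2\lesssim\kappa .
\]
\end{lemma}

\begin{proof}[Proof of the lower bound in Theorem \ref{main}]
Take $g^{(1)}$ with $\alpha=1/2$. With (R) in place of (D), the preceding proof works for all $M\ge2$. It gives the claim when $L$ is below any fixed constant, so we may assume that $L$ is large.

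Let $\rho>0$ be smaller than a suitable absolute constant, and put $\ell=\lfloor\log(1/\rho)/(4C_0)\rfloor$. Then $A\le\rho^{-1/4}$ and
\begin{equation}
\rho^2A^4\sqrt n\le\rho\sqrt n\le e^{-\ell}\sqrt n\lesssim\kappa .
\label{small}
\end{equation}
For $r\le2\rho^2$, define $g^{(2)}$ by Eq.~(\ref{family}) with $B=\rho$ and the window of Lemma~\ref{window}. The bounds on $S$ give $|H-1|\le2\rho^2A\le1/2$ and $|\partial_{\bm e}H|\le2A$. The function $\psi_\bt$, its gradient, and its Hessian are $O(\rho A)$, so all three are bounded by $1/2$. With $\bm z=\bar{\bm a}-\bt+\bm Z$,
\begin{equation}
\partial_{\bm e}g^{(2)}=H^{-1}\cos(\bt\cdot\bm z/\rho)\,(\bm e\cdot\bm z)\,\phi(\bm z)+O(\rho A^2).
\label{derivative}
\end{equation}
The mean square of this expression is $\lesssim A^2\sqrt n$. To bound its mean, replace $\bm z$ inside the cosine by the constant $\bar{\bm a}-\bt$. Since $r/\rho\le2\rho$, the Cauchy--Schwarz inequality shows that this changes the mean by $O(\rho An^{1/4})$. Lemma~\ref{window} and Eq.~(\ref{small}) then give
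\begin{equation}
\av{\partial_{\bm e}g^{(2)}}^2+\|g^{(2)}_\bt\|_\infty^2\av{(\partial_{\bm e}g^{(2)})^2}
\lesssim\kappa+\rho^2A^4\sqrt n\lesssim\kappa .
\label{cancel}
\end{equation}

Gaussian inputs are unbounded, so we need a family defined for all $\bt$. Put
\[
g_\bt=\chi(r/\rho^2)\,g^{(2)}_\bt+\bigl(1-\chi(r/\rho^2)\bigr)\,g^{(1)}_\bt .
\]
This family is admissible, since the conditions in Eq.~(\ref{adm}) are preserved by such convex combinations. We use the objective (R). For $r\le\rho^2$, Eqs.~(\ref{fine}) and (\ref{cancel}) give $J(\bt)\lesssim\kappa/M$. For $r>\rho^2$, we use Eqs.~(\ref{crude}), (\ref{first}), and (\ref{derivative}). The derivative of $\chi(r/\rho^2)$ is $O(\rho^{-2})$, and it is nonzero only where both families are $O(1)$. Hence
\[
J(\bt)\lesssim\frac{\rho^{-4}q^2}{\sqrt M}\le\frac{\rho^{-12}r^4q^2}{\sqrt M}\qquad(r>\rho^2).
\]
Take $\omega=\rho^4$. Then $\av{\|\bm x\|^2r^4q^2}\lesssim N\rho^{16}$, so by Eq.~(\ref{small}) we may take
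\[
\bar J\lesssim\kappa/M+\rho^4/\sqrt M\lesssim\kappa/M .
\]
Finally, choose $\rho=e^{-L/16}$. Then $\ell\asymp L$ and $\kappa/M\asymp1/\Lambda$. Also, $M^2\Lambda/t\le L^{3/2}e^{1-L}\lesssim e^{-L/2}=\omega^2$. Equation (\ref{vt}) gives $\varepsilon_g\gtrsim M^2\Lambda/t$.
\end{proof}

The proofs use the input distribution only through $\av{\bm x\bm x^{\sf T}}=I$ and upper bounds on moments. These also hold for $N=1$ and the constant input $x=1$. Theorems \ref{main} and \ref{near} therefore apply to the derivative-free minimization of a single function $F$ in $M$ dimensions with noise in the query points.

We now drop convexity and smoothness. Consider any system, for example a deep or recurrent network, in which a command $\bm a$ and hidden noise $\bm\zeta$ are added at $M$ nodes. A trial returns a random reward in $[-1,1]$. Its mean given $\bm\zeta$ is $f(\bm a+\bm\zeta)$, where $f$ is an unknown measurable function. The quantity that NP learning estimates is the gradient of the mean reward $F(\bm a)=\av{f(\bm a+\bm\zeta)}$. If $\bm\zeta$ is observed, the reward at $\bm a=0$ times $\bm\zeta/\sigma$ is unbiased for $\sigma\nabla F(0)$. Averaging $M/\epsilon^2$ such trials gives a mean squared error of at most $\epsilon^2$.

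\begin{theorem}\label{gradient}
Let $M\ge2$, let $\epsilon>0$ be smaller than an absolute constant, and put $L_\epsilon=\log(1/\epsilon)$. Under hidden noise, the least number of adaptive trials that estimates $\sigma\nabla F(0)$ with mean squared error at most $\epsilon^2$ for every such system is
\[
\asymp M^{3/2}\,L_\epsilon\min(L_\epsilon,M)^{1/2}/\epsilon^2 .
\]
\end{theorem}

\begin{proof}
Rescale so that $\sigma=1$. For the upper bound, use Eq.~(\ref{delta}) at $\bm y=0$, with rewards in place of $E$, with $k=\lceil8L_\epsilon\rceil$, and with $h$ from Eq.~(\ref{h}). Then $\|\bm\delta\|^2\le16\lambda M$. We have $\bm G(\tau)=\int f\bm K\,D\bm z$, where $\bm K$ is formed with the uniform distribution in the ball. The vector $\bm K(\bm z)$ is $\bm z$ times a radial function. Its $M$ components are therefore orthogonal in $L^2(D\bm z)$ and have equal norms. Bessel's inequality and Eq.~(\ref{kernel}) give $\|\bm G(\tau)\|^2\le(1+k)e^k$ for $|\tau|\le e\sqrt h$. As in Lemma~\ref{moments}, the bias is $\lesssim e^{-k/4}\le\epsilon^2$. It suffices to average $O(\lambda M/\epsilon^2)$ independent copies of $\bm\delta$.

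For the lower bound, take $n=M$ and $\rho=\epsilon^{1/4}$. Let $f$ be the function $\psi_\bt$ that defines $g^{(2)}$, with $\|\bt\|\le\rho^2$, and let the rewards be $\pm1$. Then $\nabla F(0)=\bt$ and $|f|\le1/2$. A trial has Fisher information at most $\frac43\av{\partial_{\bm e}\psi_\bt(\bm a+\bm Z)}^2$ in direction $\bm e$. Equation (\ref{derivative}) also holds for this derivative, with $\bm z=\bm a+\bm Z$, so the information is $\lesssim\kappa$ as in Eq.~(\ref{cancel}). By reflection, only two directions contribute. After $m$ trials, the van Trees inequality gives a mean squared error $\gtrsim\min(\rho^4,M^2/(m\kappa))$. Since $\rho^4=\epsilon$ and $\epsilon$ is small, an error of $\epsilon^2$ requires $m\gtrsim M^2/(\kappa\epsilon^2)$. This is the stated order because $\ell\asymp L_\epsilon$.
\end{proof}

\section{Conclusions}
We determined how fast a noisy network can learn an objective of unknown form from a scalar signal. When the learner observes the noise, NP learning with a matched noisy baseline is minimax optimal up to a constant. When the noise is hidden, every rule loses the factor $\Lambda(t)$ of Eq.~(\ref{Lambda}) in the worst case. This factor grows to $\sqrt M$ and then continues to grow logarithmically, so the usual $1/t$ learning curve cannot be guaranteed. Our optimal rule still matches the baseline to the perturbed trial. Over the range $t\le M^{5/2}$, however, it lowers the perturbation variance from $\sigma^2$ to $\sigma^2/\sqrt M$.

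The results assume isotropic Gaussian noise, and we have not optimized the constants. The logarithms in the lower bound of Theorem~\ref{main} use random objectives that are convex only on average. For objectives determined by the input, Theorems \ref{main} and \ref{near} fix the powers of $M$ and $t$, and leave the logarithmic factor open for $t>M^{5/2}$.

\appendix
\section{Construction of the window}\label{construction}
We prove Lemma~\ref{window}. Put $\mu=1/(10\max(\sqrt{n\ell},\ell))$. For $j=1,\dots,\ell+1$, define
\[
\nu_j=\frac{j\mu}{1-2j\mu},\qquad
\varphi_j(\bm z)=(1+2\nu_j)^{(n+2)/2}e^{-\nu_j\|\bm z\|^2}.
\]
Then $0<\nu_j\le\min(\sqrt{\ell/n},1)$. With $u=\|\bm a\|^2$, Gaussian integration gives
\begin{align}
\av{\bm Y\varphi_j(\bm Y)}&=\bm a\,e^{-j\mu u},\label{one}\\
\av{\varphi_j(\bm Y)^2}&=\frac{(1+2\nu_j)^{n+2}}{(1+4\nu_j)^{n/2}}\,
e^{-2\nu_ju/(1+4\nu_j)}\le9e^{2\ell}e^{-\mu u}.\label{two}
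\end{align}
In the last step we used $(1+2\nu)^2/(1+4\nu)\le1+4\nu^2$. Weighting by $\varphi_j^2$ shrinks the mean and the variance of $\bm Y$. Inserting $(\bm e\cdot\bm Y)^2$ in the average of Eq.~(\ref{two}) therefore multiplies it by at most $1+u$.

Let $Q$ be the polynomial of degree $\ell$ defined by
\[
Q(\cos^2\vartheta)=\frac{\sin(2\ell+1)\vartheta}{(2\ell+1)\sin\vartheta},
\]
and write $sQ(s)=\sum_{j=1}^{\ell+1}c_js^j$. Then $Q(1)=1$ and $(1-s)Q(s)^2\le(2\ell+1)^{-2}$ on $[0,1]$. The three-term recurrence for the Chebyshev polynomials of the second kind gives $\sum_j|c_j|\le9^\ell$. Put $\phi_0=\sum_jc_j\varphi_j$.

By Eq.~(\ref{one}), $\av{\bm Y\phi_0(\bm Y)}=\bm a\,sQ(s)$ with $s=e^{-\mu u}$. Differentiating at $\bm a=0$ gives $\av{Z_1^2\phi_0(\bm Z)}=1$. Since $s^2\log(1/s)\le1-s$,
\[
\|\av{\bm Y\phi_0(\bm Y)}\|^2\le\frac1{\mu(2\ell+1)^2}\lesssim\kappa .
\]
We have $(1+u)e^{-\mu u}\le1+1/\mu\le11\ell\sqrt n$, so Eq.~(\ref{two}) also gives
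\begin{equation}
\av{\phi_0(\bm Y)^2}\le e^{C\ell},\qquad
\av{(\bm e\cdot\bm Y)^2\phi_0(\bm Y)^2}\le e^{C\ell}\sqrt n .
\label{ltwo}
\end{equation}

It remains to remove the large values of $\phi_0$ inside the shell. For a constant $A_0\ge1$, put
\[
\phi_1(\bm z)=\phi_0(\bm z)\,\chi\Bigl(\frac{n-\|\bm z\|^2}{A_0\sqrt{n\ell}}\Bigr).
\]
The two functions differ only where $\|\bm z\|^2<n-A_0\sqrt{n\ell}$. For all $\bm a$ and $s>0$, we have $\langle e^{-s\|\bm Y\|^2}\rangle\le e^{-ns+ns^2}$. Hence $\bm Y$ lies in that region with probability at most $e^{-A_0^2\ell/4}$. By Eq.~(\ref{ltwo}) and H\"older's inequality, a large absolute constant $A_0$ ensures that
\[
\|\av{\bm Y(\phi_1-\phi_0)(\bm Y)}\|^2\le e^{-\ell}\sqrt n\lesssim\kappa,\qquad
\bigl|\av{Z_1^2\phi_1(\bm Z)}-1\bigr|\le\tfrac12 .
\]
On the support of $\phi_1$, the quantity $v=\nu_j(\|\bm z\|^2-n)$ is at least $-2A_0\ell$. There, $\varphi_j$ and its first two derivatives are bounded by
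\[
C(1+\nu_j^2\|\bm z\|^2)\,\varphi_j(\bm z)\lesssim(1+\ell+|v|)\,e^{-v}\le e^{C\ell}.
\]
The cutoff varies only where $\|\bm z\|\le\sqrt n$, so its first two derivatives are $O(1)$. Thus $\phi=\phi_1/\av{Z_1^2\phi_1(\bm Z)}$ has all the stated properties when $C_0$ is large enough. \qed

\section{NP learning with observed noise}\label{observed}
Suppose that the learner also receives $\bm\zeta$ and $\bm\zeta'$. We show that the optimal error is then of order $\sigma^2M^2/t$ in the range of Theorem~\ref{main}.

For the upper bound, use the commands $\bm a=\bm a'=\bm y$ and the signal
\[
\bm\delta=\bigl[E(\bm y+\bm\zeta)-E(\bm y+\bm\zeta')\bigr]\bm\zeta .
\]
This is the rule of Cho et al.\ with $\gamma=1$. Gaussian integration by parts shows that $b=0$. The Cauchy--Schwarz inequality and the Gaussian Poincar\'e inequality for fourth moments give
\[
\av{\|\bm\delta\|^2}\lesssim M\av{\|\nabla E(\bm y+\bm\zeta)\|^4}^{1/2}
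\lesssim M\bigl(M+\|\nabla E(\bm y)\|^2\bigr).
\]
The proof of Lemma~\ref{dynamics} therefore applies with $\lambda=1$.

For the lower bound, take $E(\bm y)=\frac12\|\bm y-\bm d-\bm\nu\|^2$, where $\bm\nu$ is a fresh standard Gaussian vector at each iteration. This objective satisfies (A1)--(A3). Given the commands and the noises, the two returned values are a function of $\bm d+\bm\nu$. Their Fisher information matrix for $\bm d$ is thus at most $I$. By reflection, it vanishes in directions orthogonal to $\bm a+\bm\zeta-\bm d$ and $\bm a'+\bm\zeta'-\bm d$, so its trace is at most two. The proof of Eq.~(\ref{vt}) with $\omega=\sqrt M/3$ then gives $\varepsilon_g\gtrsim M^2/t$ for $t\ge M$.

\begin{thebibliography}{99}
\bibitem{williams} R. J. Williams, Machine Learning \textbf{8}, 229 (1992).
\bibitem{fiete} I. R. Fiete and H. S. Seung, Phys. Rev. Lett. \textbf{97}, 048104 (2006).
\bibitem{werfel} J. Werfel, X. Xie, and H. S. Seung, Neural Computation \textbf{17}, 2699 (2005).
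\bibitem{hiratani} N. Hiratani, Y. Mehta, T. Lillicrap, and P. E. Latham, On the stability and scalability of node perturbation learning, NeurIPS (2022).
\bibitem{cho} T. Cho, K. Katahira, K. Okanoya, and M. Okada, Neural Networks \textbf{24}, 267 (2011).
\bibitem{hara} K. Hara, K. Katahira, and M. Okada, Statistical mechanics of node-perturbation learning with noisy baseline, arXiv:1706.06953.
\bibitem{dalm} S. Dalm, M. van Gerven, and N. Ahmad, Node perturbation can effectively train multi-layer neural networks, arXiv:2310.00965.
\bibitem{therrien} A. S. Therrien, D. M. Wolpert, and A. J. Bastian, Brain \textbf{139}, 101 (2016).
\bibitem{beyer} H.-G. Beyer and B. Sendhoff, Comput. Methods Appl. Mech. Eng. \textbf{196}, 3190 (2007).
\bibitem{duchi} J. C. Duchi, M. I. Jordan, M. J. Wainwright, and A. Wibisono, Optimal rates for zero-order convex optimization: the power of two function evaluations, arXiv:1312.2139.
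\bibitem{polyak} B. T. Polyak and A. B. Tsybakov, Probl. Inf. Transm. \textbf{26}, 126 (1990).
\bibitem{bach} F. Bach and V. Perchet, Highly-smooth zero-th order online optimization, COLT (2016).
\bibitem{akhavan} A. Akhavan, E. Chzhen, M. Pontil, and A. B. Tsybakov, J. Mach. Learn. Res. \textbf{25}(370), 1 (2024).
\bibitem{shamir} O. Shamir, On the complexity of bandit and derivative-free stochastic convex optimization, COLT (2013).
\bibitem{yu} Q. Yu, Y. Wang, B. Huang, Q. Lei, and J. D. Lee, Stochastic zeroth-order optimization under strongly convexity and Lipschitz Hessian: minimax sample complexity, arXiv:2406.19617.
\bibitem{zhang} H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin, Sharp minimax rates for highly smooth strongly convex zeroth-order optimization, arXiv:2610.00276.
\bibitem{bash} B. A. Bash, D. Goeckel, and D. Towsley, IEEE J. Sel. Areas Commun. \textbf{31}, 1921 (2013).
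\bibitem{wu} Y. Wu and P. Yang, Ann. Statist. \textbf{47}, 857 (2019).
\bibitem{riesz} M. Riesz, Jahresber. Deutsch. Math.-Verein. \textbf{23}, 354 (1914).
\bibitem{flaxman} A. D. Flaxman, A. T. Kalai, and H. B. McMahan, Online convex optimization in the bandit setting: gradient descent without a gradient, SODA (2005).
\bibitem{gill} R. D. Gill and B. Y. Levit, Bernoulli \textbf{1}, 59 (1995).
\end{thebibliography}

\end{document}
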